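# Tensor recommender systems with arbitrary user-context effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pairwise tensor factorizations for context-aware recommendation drop the user-context interaction because it cancels when two items are compared. In a scarce tensor, however, almost no user rates two items in the same context, and we show that dropping the interaction from the likelihood can reverse rankings. We determine what this interaction costs. Every user-context pair may have its own unknown monotone rating scale, and the rated item is sampled independently of the pair.

For 1-Lipschitz scales and interactions of any rank with max-norm at most $\Lambda$, we give a polynomial-time method whose ranking regret from $N$ ratings is $O\{(\Lambda^2n/N)^{1/4}\}$, where $n$ is the total number of users, items and contexts. When users form the largest mode, this is the minimax rate over an explicit range of $N$, and it cannot be improved even with a known logistic link and no context effects. For fixed rank and uniform sampling, $O(n)$ ratings give any fixed accuracy without bounded factors or continuous scales.

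The conclusion is specific to one context mode. Suppose there are $m-1\ge2$ context modes, all modes have size $d$, sampling is uniform, the scales are Lipschitz, and the factors are bounded and of fixed rank. Then $O(d)$ ratings suffice statistically and $O(d^{m/2})$ suffice in polynomial time. Under the sparse learning parity with noise assumption over $\mathbb F_3$, the exponent $m/2$ cannot be lowered.

**MSC2020 subject classifications:** Primary 62C20, 62H25; secondary 68Q32.

**Keywords and phrases:** Context-aware recommender system, personalized ranking, unknown link, minimax rate, statistical-computational gap.

## 1. Introduction

A context-aware recommender system orders a catalogue of items for a given user in a given situation, such as a season or a location. Its data form a user-item-context tensor of ratings, very few of which are observed. Pairwise models make this tensor manageable. In pairwise interaction tensor factorization (PITF) [27], and in the tensor factorization with dependency (TFD) of Zhang, Yuan and Qu [30], the score of an item is a user-item term plus an item-context term. The number of parameters is then linear in the dimensions of the tensor.

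The third pair, user and context, is left out. Both papers justify this through Bayesian personalized ranking [26]: a term that depends only on the user and the context shifts all items equally, so it cancels in every comparison. This argument needs two ratings by the same user in the same context. With $d$ users, $d$ contexts and $N$ uniformly placed ratings, the expected number of such pairs is below $N^2/d^2$. If $N=o(d^{3/2})$, almost no user supplies one.

In this regime one has to work with single ratings, as in [30]. Binary and ordinal ratings involve a nonlinear link, and the omitted term then does not cancel. It cannot be estimated either, since it has $d^2$ parameters. Does the linear sample size that motivates pairwise models survive the interaction they omit?

Existing theory restricts this interaction or observes it repeatedly. Pairwise tensors can be recovered from nearly linearly many entries when all three interactions have low rank [6]. General low-rank tensors appear to need $d^{3/2}$ entries in polynomial time [4], unless side information is available [29]. Latent factor models have been analyzed with a known link [5, 11, 17] and with one unknown monotone link [14, 21]. Preference completion allows one link per user, but uses several ratings on each link [15, 19], or takes comparisons as its data [22, 25]. Two lines of work do allow a new nuisance effect in each observation. Semiparametric bandits remove an additive effect under a linear link [20]. Wang and Shah [28] show that randomly assigned reviewers with arbitrary monotone scales are informative about one common ranking.

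In this paper, every user-context pair has its own unknown monotone scale, and every pair needs its own ranking. The model includes arbitrary additive interactions and pair-specific ordinal cutoffs. With linearly many uniformly placed ratings, almost all of these scales are never observed.

Our results are as follows. First, the interaction cannot simply be dropped. The TFD likelihood can then reverse the ranking on a fixed fraction of the pairs, even with unlimited data.

Second, a different method removes its cost. For Lipschitz scales and bounded factors of unrestricted rank, we attain in polynomial time the minimax rate of the problem with a known link and no context effects. The method needs the rated item to be sampled independently of the user and context, or with known propensities. The users, contexts and scales may even be chosen adversarially. For fixed rank and uniform sampling, monotonicity alone gives a linear sample size. To our knowledge, no polynomial-time guarantee with a linear sample size was known even for a logistic link with an arbitrary additive interaction.

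In addition, we locate the limit of this phenomenon. Under a standard hardness assumption, an arbitrary interaction between a user and $m-1$ contexts raises the polynomial-time sample exponent to exactly $m/2$. One context is therefore free, while two require about $d^{3/2}$ ratings.

Section 2 fixes notation and the ranking loss. Sections 3 and 4 present the method and its algorithm. Section 5 states the theorems, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Background and notation

There are $n_1$ users, $n_2$ items and $n_3$ contexts, and $n=n_1+n_2+n_3$. We call a user-context pair $x=(i,k)$ a *query*. The TFD score [30] of item $j$ is

$$
\theta(x,j)=\langle a_i,b_j\rangle+\langle b_j,c_k\rangle,\qquad a_i,b_j,c_k\in\mathbb R^R. \tag{1}
$$

Concatenating factors shows that (1) also contains the two item terms of PITF. Let $W^*$ be the $(n_1+n_3)\times n_2$ matrix that stacks $(\langle a_i,b_j\rangle)$ above $(\langle c_k,b_j\rangle)$. Then $\theta(x,j)=W^*_{ij}+W^*_{n_1+k,j}$.

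The max-norm $\|W\|_{\max}$ is the least value of $\max_r\|u_r\|\max_s\|v_s\|$ over factorizations $W_{rs}=\langle u_r,v_s\rangle$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, $e_r$ for coordinate vectors, and $\sigma(t)=1/(1+e^{-t})$. We take $\operatorname{sign}(0)=0$. Items carry a probability vector $q$ with positive entries. For functions of the item, $\langle\cdot,\cdot\rangle_q$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $q$.

A ranking is a total order of the items. We encode it by the antisymmetric matrix $S$ with $S_{jj'}=1$ when $j$ is above $j'$. If $F(j)\in[0,1]$ is the mean rating of item $j$, the *regret* of $S$ is

$$
\operatorname{Reg}(F,S)=\sum_{j,j'}q_jq_{j'}\{F(j)-F(j')\}_+\,I(S_{jj'}=-1).
$$

This is the excess risk used in pairwise ranking [8]. With $D^{jj'}=F(j)-F(j')$ and $\rho_j=\sum_{j'}q_{j'}S_{jj'}$,

$$
\operatorname{Reg}(F,S)=\frac14\sum_{j,j'}q_jq_{j'}\big(|D^{jj'}|-D^{jj'}S_{jj'}\big)
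=\frac14\sum_{j,j'}q_jq_{j'}|D^{jj'}|-\frac12\langle F,\rho\rangle_q. \tag{2}
$$

The regret also controls the top of the list. Let $r(p)$ be the shortfall, relative to the best ranking, in the $q$-weighted total of $F$ over the top fraction $p$ of the items. By (2), $\int_0^1r(p)\,dp=\operatorname{Reg}(F,S)$. Since $r$ is nonnegative, 1-Lipschitz and zero at both ends, $\sup_pr(p)^2\le\operatorname{Reg}(F,S)$.

## 3. General methodology

### 3.1. Tensor factorization with arbitrary rating scales

Ratings take values in $[0,1]$. A *scale* is a nondecreasing function $f:\mathbb R\to[0,1]$. Our model for the rating $Y$ of item $j$ under query $x$ is

$$
E(Y\mid x,j)=f_x\{\theta(x,j)\}, \tag{3}
$$

with no relation among the scales of different queries. For example, take the proportional odds model of [30] with $L$ levels, add any interaction $\gamma_{ik}$, and let the cutoffs $\alpha_{l,ik}$ depend on the query. Coding the levels as $0,1/(L-1),\dots,1$ gives (3) with

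$$
f_{ik}(t)=\frac1{L-1}\sum_{l=1}^{L-1}\sigma(t+\gamma_{ik}-\alpha_{l,ik}). \tag{4}
$$

In the *i.i.d. design*, we observe $N$ independent copies of $(x,J,Y)$ satisfying (3), where $J\sim q$ is independent of $x$. A method is judged by its expected regret on a new query. *Uniform sampling* means that $x$ and $J$ are both uniform.

We develop the method in a more general sequential setting. In round $t$, a query $x_t=(i_t,k_t)$ and a hidden scale $f_t$ are chosen, possibly depending on the past. Let $\mathcal F_t$ contain the past and these choices, and put $F_t(j)=f_t\{\theta(x_t,j)\}$. The method sees $x_t$, outputs a ranking $S_t$, and then observes one item $J_t$ and its rating $Y_t$. Define

$$
w_t(j)=E\{Y_tI(J_t=j)\mid\mathcal F_t\},\qquad
\zeta_t=\sum_j|w_t(j)-q_jF_t(j)|,\qquad
\zeta=\frac1N\sum_{t=1}^NE\zeta_t .
$$

If, given $\mathcal F_t$, the item has law $q$ and its rating has mean $F_t(J_t)$, then $\zeta=0$. In general, $\zeta$ measures the error in the item distribution and in the model.

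### 3.2. Centering within ties

The first step groups the items, separately for each query, into a few sets on which the mean rating is nearly constant.

We maintain a matrix $W_t$ with $\|W_t\|_{\max}\le\Lambda$, which gives working scores $\theta_t(j)=(W_t)_{i_tj}+(W_t)_{n_1+k_t,j}$. For a width $h$, the *buckets* of round $t$ are the level sets of $\lfloor\theta_t(j)/h\rfloor$. Let $B_t(j)$ be the bucket containing $j$, and let $\Pi_t$ average a function over each bucket with weights $q$. After seeing the rating, we move $W_t$ in the direction

$$
G_t=Y_t\,(e_{i_t}+e_{n_1+k_t})\,\big\{e_{J_t}-q(\,\cdot\mid B_t(J_t))\big\}^{\!\top}. \tag{5}
$$

The rated item is thus contrasted with the unrated items that currently tie with it.

When $\zeta_t=0$, the mean of $\langle G_t,W^*\rangle$ is the within-bucket covariance of the mean rating and the true score. For every 1-Lipschitz scale, this is at least the within-bucket variance of the mean rating. In contrast, $\langle G_t,W_t\rangle$ is small by construction. A sequence $W_t$ that competes with $W^*$ must therefore make this variance small.

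Centering given an index is familiar from semiparametric dimension reduction [23], and this use of monotonicity is inspired by the Isotron [18]. The Isotron estimates the link, whereas (5) needs no estimate of it.

### 3.3. From buckets to rankings

The first step does not order the buckets, since the mean rating need not increase with the working score. It does let one rating stand in for every item in its bucket. If there are at most $M$ buckets, we define the *imputed ratings*

$$
\widetilde Y_t(j)=\frac{Y_t\,I\{J_t\in B_t(j)\}}{q\{B_t(j)\}+h/M}. \tag{6}
$$

Every pair of items now receives a noisy comparison in every round.

These comparisons have a simple structure. For fixed $j$ and $j'$,

$$
\theta(x,j)-\theta(x,j')=u_i-v_k,\qquad u_i=\langle a_i,b_j-b_{j'}\rangle,\quad v_k=-\langle c_k,b_j-b_{j'}\rangle. \tag{7}
$$

Whatever the scale, $\operatorname{sign}(u_i-v_k)$ selects a better item. After rounding, this sign matrix has only a logarithmic max-norm, a fact used for online matrix prediction in [16]. For each $j<j'$ we therefore learn a *comparator* $Z_t^{jj'}$ in the convex set

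$$
\mathcal Z_\Gamma=\{Z\in[-1,1]^{n_1\times n_3}:\|Z\|_{\max}\le\Gamma\},
$$

using the directions

$$
G_t^{jj'}=\{\widetilde Y_t(j)-\widetilde Y_t(j')\}\,e_{i_t}e_{k_t}^{\top}. \tag{8}
$$

We set $Z_t^{j'j}=-Z_t^{jj'}$ and $Z_t^{jj}=0$, and write $Z(x)=Z_{ik}$.

The comparators need not be transitive, so we combine them by randomized QuickSort [1]. Draw a pivot $p$ from the current list with probability proportional to $q_p$. Independently place each other item $j$ above it with probability $\{1+Z_t^{jp}(x_t)\}/2$, and below it otherwise. Then recurse on both sides.

## 4. Computation

Both steps use follow-the-regularized-leader with the log-determinant regularizer [7, 24]. Let $\mathcal K$ be the set of $p\times p'$ matrices with max-norm at most $\Gamma$, possibly subject to entrywise bounds. Let $\mathcal P$ consist of the positive semidefinite matrices $\Sigma$ of order $p+p'$ whose diagonal entries are at most one and whose off-diagonal block satisfies $\Gamma\Sigma_{12}\in\mathcal K$. Every member of $\mathcal K$ arises in this way. Given directions $G_1,G_2,\dots$ and a step size $\eta$, the update is

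$$
\Sigma_t=\operatorname*{argmax}_{\Sigma\in\mathcal P}\Big\{\eta\sum_{s<t}\langle G_s,\Gamma\Sigma_{12}\rangle+\log\det(I+\Sigma)\Big\},\qquad W_t=\Gamma(\Sigma_t)_{12}. \tag{9}
$$

**Algorithm 1** (Ranking by centering within ties)

1. *(Initialization)* Given $\Lambda\ge1$, $q$ and $N\ge\Lambda^2n$, set
$$
h=(\Lambda^2n/N)^{1/4},\quad M=\lfloor4\Lambda/h\rfloor+2,\quad\Gamma=\lceil\log_2M\rceil,\quad\eta_1=\frac{\sqrt{n/N}}{8\Lambda},\quad\eta_2=\frac h{\Gamma^2M}.
$$
2. For $t=1,\dots,N$:
   - (i) Compute $W_t$ by (9) on the max-norm ball of radius $\Lambda$, with step $\eta_1$ and directions (5).
   - (ii) Compute each $Z_t^{jj'}$ by (9) on $\mathcal Z_\Gamma$, with step $\eta_2$ and directions (8).
   - (iii) Receive $x_t$ and output the QuickSort ranking $S_t$.
   - (iv) Observe $(J_t,Y_t)$ and form (5), (6) and (8).
3. *(I.i.d. design)* Answer new queries by QuickSort with the comparators $N^{-1}\sum_tZ_t^{jj'}$.

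The algorithm solves $O(Nn_2^2)$ convex programs with semidefinite constraints of order at most $n$. Each can be solved to entrywise accuracy $\xi$ in time polynomial in $n$, $N$ and $\log(1/\xi)$. This adds only $\xi\sum_t|G_t|_1$ to the bound of Lemma 1 below, so we treat the solutions as exact.

## 5. Theory

### 5.1. One context mode

We first show that omitting the interaction from the likelihood is not enough.

**Proposition 1.** *Let $n_1$ and $n_3$ be multiples of 6, let $n_2$ be even, and sample uniformly. There is a binary model $P(Y=1\mid x,j)=\sigma\{\theta(x,j)+\gamma_{ik}\}$, with $R=1$ and with factors and $\gamma$ bounded by an absolute constant, that has the following property. For every fitted rank, the maximizer of the expected log-likelihood without $\gamma$ ranks the items backwards on one ninth of the queries, and has regret $1/360$.*

Our main result uses two assumptions.

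**Assumption 1.** *For a known $\Lambda\ge1$, we have $\|W^*\|_{\max}\le\Lambda$. The rank $R$ is unrestricted.*

**Assumption 2.** *Every scale is 1-Lipschitz.*

Assumption 1 holds with $\Lambda=\max(1,Rc_0^2)$ when the entries of the factors are bounded by $c_0$, as assumed in [30]. Assumption 2 holds for (4) with all real interactions and cutoffs. Any other common Lipschitz constant can be absorbed into $\Lambda$. No lower bound on the slope is needed.

**Theorem 1.** *Under Assumptions 1 and 2, with $N\ge\Lambda^2n$, and for any adaptive choice of queries and scales, Algorithm 1 satisfies*

$$
\frac1N\sum_{t=1}^NE\operatorname{Reg}(F_t,S_t)\le28\Big(\frac{\Lambda^2n}N\Big)^{1/4}+7(\Lambda\zeta)^{1/2}.
$$

The second term is small enough that the item distribution can be estimated at no cost in the rate.

**Corollary 1.** *Consider the i.i.d. design under Assumptions 1 and 2, with both the query distribution and $q$ unknown. A polynomial-time method has expected regret at most $C(\Lambda^2n/N)^{1/4}$, where $C$ is an absolute constant.*

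Theorem 1 also covers known query-dependent propensities $p_t(j)\ge q_j/\kappa$. Multiplying $Y_t$ by $q_{J_t}/\{\kappa p_t(J_t)\}$ gives $\zeta=0$ for the scales $f_t/\kappa$, so the bound increases by the factor $\kappa$.

The next result shows that the rate cannot be improved by knowing the scales. Its construction follows the lower bounds for one-bit matrix completion [5, 11].

**Theorem 2.** *Let $\Lambda\ge1$ and $\Lambda^2n_1\le N\le n_1n_2^2/(36\Lambda^2)$, and sample uniformly. For every method there is a binary model satisfying Assumption 1, with $f_x=\sigma$ and $c_k=0$ throughout, under which the expected regret is at least $(\Lambda^2n_1/N)^{1/4}/140$.*

When users form the largest mode, $n\le3n_1$. In this range of $N$, the minimax regret is then of order $(\Lambda^2n/N)^{1/4}$. Adding $n_1n_3$ unknown functions and requiring polynomial time together cost only an absolute constant.

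For fixed rank, both assumptions can be removed. The following result includes noiseless ordinal ratings with arbitrary query-specific cutoffs.

**Theorem 3.** *Sample uniformly from (3), with arbitrary factors in $\mathbb R^R$ and arbitrary nondecreasing scales. There is an absolute constant $C$ such that, given $R$ and $\varepsilon\in(0,1)$, a method with running time polynomial in $n$ and $N$ has expected regret at most $\varepsilon$ whenever $N\ge(C/\varepsilon)^{5R+10}\,n$.*

### 5.2. Several context modes

Now let a query $x=(i_1,\dots,i_m)$ consist of a user and $m-1$ contexts. Every mode, including the item mode, has size $d$. The score is

$$
\theta(x,j)=\sum_{s=1}^m\langle a^{(s)}_{i_s},b_j\rangle,
$$

and each query again has its own scale. The case $m=2$ was treated above. Let $\mathcal C_{m,R}$ be the class of these models with rank $R$, factor entries in $[-1,1]$, 1-Lipschitz scales and uniform sampling.

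Our lower bound uses the sparse learning parity with noise assumption. It goes back to [2] over $\mathbb F_2$, and is used over general finite fields in, for example, [10].

**Assumption 3.** *There is $\varrho\in(0,1)$ with the following property. Let $z$ be uniform on $\mathbb F_3^p$. A sample is a pair $(\omega,y)$, where $\omega$ is uniform among the vectors with exactly $m$ nonzero coordinates. With probability $\varrho$ we set $y=\langle\omega,z\rangle$, and otherwise $y$ is uniform. For every $\delta>0$, every polynomial-time test has advantage $o(1)$ in distinguishing $p^{m/2-\delta}$ such samples from samples in which $y$ is always uniform and independent.*

**Theorem 4.** *Fix $m\ge3$, $R\ge1$ and $\varepsilon>0$. There is $C=C(m,R,\varepsilon)$ such that (i) and (ii) hold over $\mathcal C_{m,R}$ for all large $d$.*

*(i) Expected regret at most $\varepsilon$ is attainable from $Cd$ ratings without a time limit. It is attainable from $Cd$ ratings in polynomial time if all scales equal $\sigma$.*

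*(ii) Expected regret at most $\varepsilon$ is attainable from $Cd^{m/2}$ ratings in polynomial time.*

*(iii) Under Assumption 3, there is $\varepsilon_0=\varepsilon_0(m,\varrho)>0$ with the following property. For every $\delta>0$, every polynomial-time method using at most $d^{m/2-\delta}$ ratings has worst-case expected regret above $\varepsilon_0$ for all large even $d$. This holds already for binary ratings, rank one, and scales $f_x(t)=\sigma(t+\gamma_x)$ with $|\gamma_x|$ bounded in terms of $m$ and $\varrho$.*

Part (i) is standard. It shows that the barrier in (iii) is computational and is caused by the interaction $\gamma_x$, although this interaction changes no ranking. A related contrast between 2-sparse and 3-sparse inputs is known for agnostic learning of halfspaces [9]. Here the hard instances are correctly specified logistic models.

## 6. Discussion

The claim in [30] that the user-context interaction need not be modeled is correct in a strong form, provided that the fitting method is changed. Under Assumptions 1 and 2, and with independently sampled items, an entire unknown scale for every query affects neither the minimax rate nor polynomial-time solvability. Under Assumption 3, the corresponding statement fails with two contexts.

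Several questions remain. The optimality in Theorem 2 concerns factors of unrestricted rank, and we do not determine the best polynomial-time rate for fixed rank. The bound in Theorem 3 is exponential in the rank. Unknown propensities that depend on the query are covered only through $\zeta$. Finally, Algorithm 1 has a high polynomial cost and returns comparators rather than one set of factors. We have not studied it numerically.

## Appendix A: Proofs

### A.1. Proofs of Theorem 1 and Corollary 1

The first three lemmas are versions of known results from [7, 24], [16] and [1], respectively. We include their short proofs.

**Lemma 1.** *If $p+p'\le n$, then for every sequence $G_t$ and every $W\in\mathcal K$, the update (9) satisfies*

$$
\sum_t\langle G_t,W-W_t\rangle\le\frac n\eta+4\eta\Gamma^2\sum_t|G_t|_1^2 .
$$

*Proof.* Let $A=I+\Sigma$ with $\Sigma\in\mathcal P$. The second derivative of $\log\det$ at $A$ in a symmetric direction $H$ is $-\|A^{-1/2}HA^{-1/2}\|_F^2$. By Cauchy–Schwarz,

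$$
|H_{rs}|\le(A_{rr}A_{ss})^{1/2}\|A^{-1/2}HA^{-1/2}\|_F\le2\|A^{-1/2}HA^{-1/2}\|_F .
$$

The objective in (9) is therefore $1/4$-strongly concave for $|\cdot|_\infty$. Comparing two consecutive maximizers gives

$$
\tfrac14|\Sigma_{t+1}-\Sigma_t|_\infty^2\le\eta\langle G_t,W_{t+1}-W_t\rangle\le\eta\Gamma|G_t|_1|\Sigma_{t+1}-\Sigma_t|_\infty .
$$

Hence $\langle G_t,W_{t+1}-W_t\rangle\le4\eta\Gamma^2|G_t|_1^2$.

The optimal value in (9) increases by at most $\eta\langle G_t,W_{t+1}\rangle$ from round $t$ to round $t+1$. Since $0\le\log\det(I+\Sigma)\le n$ on $\mathcal P$, summing gives $\eta\sum_t\langle G_t,W-W_{t+1}\rangle\le n$. The two bounds prove the lemma. ∎

**Lemma 2.** *If all $r_i$ and $s_k$ lie among $2^\Gamma$ consecutive integers, then $(\operatorname{sign}(r_i-s_k))_{ik}\in\mathcal Z_\Gamma$.*

*Proof.* Shift the integers to start at zero and write them with $\Gamma$ bits, most significant first. Then

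$$
\operatorname{sign}(r-s)=\sum_{l=1}^\Gamma I(\text{the first }l-1\text{ bits agree})\,(r^{(l)}-s^{(l)}).
$$

The indicator is an inner product of coordinate vectors. Also $r^{(l)}-s^{(l)}=\sin\{\pi(r^{(l)}-s^{(l)})/2\}$ is an inner product of unit vectors in the plane. Taking tensor products, each summand has max-norm at most one. ∎

**Lemma 3.** *QuickSort with antisymmetric values $Z^{jj'}\in[-1,1]$ satisfies $E\sum_{j'}q_{j'}S_{jj'}=\sum_{j'}q_{j'}Z^{jj'}$ for every $j$. Consequently,*

$$
E\operatorname{Reg}(F,S)=\frac14\sum_{j,j'}q_jq_{j'}\big(|D^{jj'}|-D^{jj'}Z^{jj'}\big).
$$

*Proof.* We use induction on the length of the list. After the first split, let $\widehat Z$ equal $Z$ on pairs placed on the same side, and the decided sign on all other pairs. By induction, the conditional mean of $\sum_{j'}q_{j'}S_{jj'}$ is $\sum_{j'}q_{j'}\widehat Z^{jj'}$.

Put $P_{jj'}=(1+Z^{jj'})/2$. Given the pivot $p$, the mean of $\widehat Z^{jj'}-Z^{jj'}$ is zero unless $j,j',p$ are distinct. In that case it is

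$$
2\,(P_{jp}P_{pj'}P_{j'j}-P_{jj'}P_{j'p}P_{pj}).
$$

This is antisymmetric in $(p,j')$, so its sum with weights $q_pq_{j'}$ vanishes. The second statement follows from (2). ∎

The next lemma analyzes the second step for any choice of buckets. Write $D_t^{jj'}=F_t(j)-F_t(j')$.

**Lemma 4.** *Let $h\in(0,1]$, and let the buckets of round $t$ be any $\mathcal F_t$-measurable partition into at most $M$ sets. Fix matrices $Z_*^{jj'}=-Z_*^{j'j}\in\mathcal Z_\Gamma$, and define*

$$
\Delta_1=\frac1N\sum_tE\|F_t-\Pi_tF_t\|_1,\qquad
\Delta_2=\frac1N\sum_t\sum_{j,j'}q_jq_{j'}E\big\{|D_t^{jj'}|-D_t^{jj'}Z_*^{jj'}(x_t)\big\}.
$$

*If the comparators are updated with (6), (8) and $\eta_2=h/(\Gamma^2M)$, then*

$$
\frac1N\sum_tE\operatorname{Reg}(F_t,S_t)\le\Delta_1+\frac{\Delta_2}4+3\zeta+3h+\frac{n\Gamma^2M}{4Nh}.
$$

*Here $n$ need only bound the number of rows plus columns of each comparator. The rule by which a query selects an entry may depend on the pair.*

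*Proof.* Put $\lambda=h/M$ and $\mu_t(j)=E\{\widetilde Y_t(j)\mid\mathcal F_t\}$. On a bucket $B$, the function $\mu_t$ equals $w_t(B)/\{q(B)+\lambda\}$. Let $\bar F_B$ be the value of $\Pi_tF_t$ on $B$. Then

$$
\|\mu_t-\Pi_tF_t\|_1\le\sum_B\big|w_t(B)-\{q(B)+\lambda\}\bar F_B\big|\le\zeta_t+h. \tag{10}
$$

Since $Y_t^2\le Y_t$,

$$
E\big(\|\widetilde Y_t\|_2^2\mid\mathcal F_t\big)\le\sum_B\frac{w_t(B)}{q(B)+\lambda}\le M+\frac{\zeta_t}\lambda=M\Big(1+\frac{\zeta_t}h\Big). \tag{11}
$$

Let $V_t^{jj'}=Z_*^{jj'}(x_t)-Z_t^{jj'}(x_t)$. It is $\mathcal F_t$-measurable and at most 2 in absolute value. Apply Lemma 1 to each pair, sum with weights $q_jq_{j'}$, and take expectations. Using $\sum q_jq_{j'}\{\widetilde Y_t(j)-\widetilde Y_t(j')\}^2\le2\|\widetilde Y_t\|_2^2$ and (11), we obtain

$$
\frac1N\sum_t\sum_{j,j'}q_jq_{j'}E\big[\{\mu_t(j)-\mu_t(j')\}V_t^{jj'}\big]\le\frac{n\Gamma^2M}{Nh}+8(h+\zeta).
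$$

By (10), replacing $\mu_t$ by $F_t$ changes the left side by at most $4(\Delta_1+\zeta+h)$. By Lemma 3, four times the average regret equals the resulting expression plus $\Delta_2$. ∎

*Proof of Theorem 1.* All scores lie in $[-2\Lambda,2\Lambda]$, so there are at most $M$ buckets. We have $|G_t|_1\le4$, and Lemma 1 with radius $\Lambda$ gives

$$
\sum_t\langle G_t,W^*-W_t\rangle\le16\Lambda\sqrt{nN}=16Nh^2. \tag{12}
$$

Write $\theta_t^*=\theta(x_t,\cdot)$ and $\delta_t=\|F_t-\Pi_tF_t\|_2$. By (5),

$$
\langle G_t,W^*-W_t\rangle=Y_t\,\{(I-\Pi_t)(\theta_t^*-\theta_t)\}(J_t).
$$

The function in braces is bounded by $4\Lambda+h\le5\Lambda$. Hence

$$
E\big(\langle G_t,W^*-W_t\rangle\mid\mathcal F_t\big)\ge\langle F_t,(I-\Pi_t)\theta_t^*\rangle_q-\langle F_t,(I-\Pi_t)\theta_t\rangle_q-5\Lambda\zeta_t .
$$

With $\mathcal F_t$ fixed, draw $J\sim q$ and then draw $J'$ from $q$ conditioned on $B_t(J)$. Since $f_t$ is nondecreasing and 1-Lipschitz,

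$$
\begin{aligned}
\langle F_t,(I-\Pi_t)\theta_t^*\rangle_q
&=\tfrac12E\big[\{F_t(J)-F_t(J')\}\{\theta_t^*(J)-\theta_t^*(J')\}\big]\\
&\ge\tfrac12E\{F_t(J)-F_t(J')\}^2=\delta_t^2 .
\end{aligned}
$$

The working score varies by at most $h$ in each bucket, so

$$
\langle F_t,(I-\Pi_t)\theta_t\rangle_q\le\delta_th/2\le\delta_t^2/2+h^2/8 .
$$

Together these give

$$
\frac1N\sum_tE\delta_t^2\le\frac2N\sum_tE\langle G_t,W^*-W_t\rangle+\frac{h^2}4+10\Lambda\zeta. \tag{13}
$$

By (12) and Jensen's inequality, $\Delta_1\le6h+(10\Lambda\zeta)^{1/2}$.

For each pair $j<j'$, take $u_i$ and $v_k$ from (7), and set

$$
Z_*^{jj'}(i,k)=\operatorname{sign}\big(\lfloor u_i/h\rfloor-\lfloor v_k/h\rfloor\big).
$$

Since $|u_i|,|v_k|\le2\Lambda$, Lemma 2 gives $Z_*^{jj'}\in\mathcal Z_\Gamma$. Where this matrix is nonzero, monotonicity gives $D_t^{jj'}Z_*^{jj'}(x_t)=|D_t^{jj'}|$. Where it is zero, $|D_t^{jj'}|\le h$. Thus $\Delta_2\le h$.

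Finally, $6\le M\le6\Lambda/h$ and $\Gamma^2\le2M$, so

$$
\frac{n\Gamma^2M}{4Nh}=\frac{h^3\Gamma^2M}{4\Lambda^2}\le\frac{9h\Gamma^2}M\le18h .
$$

Lemma 4 bounds the average regret by $28h+(10\Lambda\zeta)^{1/2}+3\zeta$. This proves the theorem when $\zeta\le1$. The other case is trivial, because regret is at most one. ∎

*Proof of Corollary 1.* We may assume $N\ge2\Lambda^2n$. Let $\hat q$ be the empirical item distribution of the first half of the sample, mixed with the uniform distribution with weight $1/N$. By Cauchy–Schwarz, $E|\hat q-q|_1\le C\sqrt{n/N}$.

Run Algorithm 1 with $\hat q$ on the second half. Then $\zeta_t\le|\hat q-q|_1$, so both terms of Theorem 1 have the required order in expectation. The comparators of round $t$ are independent of $x_t$, and expected regret is affine in the comparators by Lemma 3. The averaged comparators therefore satisfy the same bound on a new query. Replacing $\hat q$ by $q$ in the definition of regret costs at most $2|\hat q-q|_1$. ∎

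### A.2. Proof of Theorem 2

Put $R=\lceil2\Lambda\sqrt{N/n_1}\rceil$ and $\varepsilon=\Lambda/\sqrt R$. Then $R\le3\Lambda\sqrt{N/n_1}\le n_2/2$ and $\varepsilon\le1$.

Form $2R$ groups of $\lfloor n_2/(2R)\rfloor$ items, with factors $\pm e_1,\dots,\pm e_R$. These cover a fraction $\phi\ge1/2$ of the items, and the other items have factor zero. Let $a_i=\varepsilon(s_{i1},\dots,s_{iR})$, where the $s_{ir}$ are independent uniform signs. Assumption 1 holds. Covered items have mean rating $1/2\pm\nu$, where $\nu=\tanh(\varepsilon/2)/2\ge\varepsilon/5$.

A rating depends on $s_{ir}$ with probability at most $1/(n_1R)$. When it does, changing this sign produces Kullback–Leibler divergence $\varepsilon\tanh(\varepsilon/2)\le\varepsilon^2/2$. The quantity $E|E(s_{ir}\mid\text{data})|$ is the total variation distance between the laws of the data given $s_{ir}=\pm1$. By convexity and Pinsker's inequality,

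$$
E|E(s_{ir}\mid\text{data})|\le\frac\varepsilon2\Big(\frac N{n_1R}\Big)^{1/2}\le\frac14 .
$$

Now use the last expression in (2). Its first term is at least $\|F-1/2\|_1/4=\phi\nu/4$. Since $|\rho_j|\le1$ and $\langle1,\rho\rangle_q=0$, the expectation of $\langle F,\rho\rangle_q/2$ is at most $\phi\nu/8$. The Bayes regret is therefore at least

$$
\frac{\phi\nu}8\ge\frac\varepsilon{80}\ge\frac1{80\sqrt3}\Big(\frac{\Lambda^2n_1}N\Big)^{1/4}.\qquad∎
$$

### A.3. Proof of Theorem 3

Write $F(x,j)=f_x\{\theta(x,j)\}$. Let $H$ be the $(n_1+n_3)\times n_2$ matrix that stacks the margins $E_kF((i,k),j)$ and $E_iF((i,k),j)$. A random row $r$ is a uniform user or a uniform context, each with probability $1/2$. Define

$$
d_F(j,j')=E_x|F(x,j)-F(x,j')|,\qquad d_H(j,j')=E_r|H_{rj}-H_{rj'}| .
$$

Clearly $d_H\le d_F$. The additive form (7) gives a converse. It is a quantitative form of the argument that additive sets are determined by their margins [12].

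**Lemma 5.** *We have $d_F\le4d_H^{1/2}$. Moreover, for $h\in(0,1]$ and $\Gamma=\lceil\log_2(1+1/h)\rceil$, there are matrices $Z_*^{jj'}\in\mathcal Z_\Gamma$ with $\Delta_2\le4h$.*

*Proof.* Fix $j$ and $j'$, put $D=F(x,j)-F(x,j')$, and use (7). Define

$$
\varphi(t)=\tfrac12\{P_i(u_i<t)+P_i(u_i\le t)\},\qquad T=\varphi(u_i)-\varphi(v_k).
$$

For $t>v$ we have $\varphi(t)-\varphi(v)\ge P_i(v<u_i\le t)/2$, and the symmetric inequality holds for $t<v$. Since $i$ and $k$ are independent,

$$
P(u_i\ne v_k,\ |T|\le s)\le4s\qquad\text{for all }s>0. \tag{14}
$$

Also $D=0$ when $u_i=v_k$, and $DT=|D||T|$ by monotonicity. As $|\varphi-1/2|\le1/2$,

$$
E(DT)=E\big[D\{\varphi(u_i)-\tfrac12\}\big]-E\big[D\{\varphi(v_k)-\tfrac12\}\big]\le d_H(j,j').
$$

Thus $E|D|\le4s+d_H(j,j')/s$, and optimizing over $s$ proves the first statement. For the second, take $Z_*^{jj'}=\operatorname{sign}\{\lfloor\varphi(u_i)/h\rfloor-\lfloor\varphi(v_k)/h\rfloor\}$ and apply Lemma 2 and (14). ∎

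Let $1/\tau$ be a positive integer, and put $K=(e/\tau)^R$ and $\beta=\tau\log(e/\tau)\le1$.

*Step 1: there are few item types.* Draw $R/\tau$ independent pairs $(x_l,U_l)$, each consisting of a uniform query and an independent uniform number in $[0,1]$. Define $\xi_l(j)=I\{F(x_l,j)>U_l\}$. Each $\xi_l$ is the indicator of a halfspace evaluated at $b_j$, and its boundary can be chosen to miss all the $b_j$. Since $R/\tau$ hyperplanes cut $\mathbb R^R$ into at most $K$ cells, the vector $(\xi_l(J))_l$ has entropy at most $\log K$ given the draws.

By the chain rule, there are an index $l$ and values of the first $l-1$ draws such that the entropy of $\xi_l(J)$ given the earlier bits, averaged over $(x_l,U_l)$, is at most $(\tau/R)\log K=\beta$. The earlier bits divide the items into at most $K$ *types*. Let $J$ be uniform and let $J'$ be uniform in the type of $J$. A Bernoulli variable with mean $p$ has entropy at least $2p(1-p)$, so

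$$
E\,d_F(J,J')=P\{\xi_l(J)\ne\xi_l(J')\}\le\beta. \tag{15}
$$

*Step 2: the margins can be estimated.* Let $H^0$ be obtained by averaging the columns of $H$ within each type. It has at most $K$ distinct columns, so $\|H^0\|_{\max}\le\sqrt K$. Write $\|\cdot\|$ for the root mean square over a random row and item. By (15), $\|H-H^0\|^2\le\beta$.

On the first $N_1$ ratings, run (9) over the matrices with entries in $[0,1]$ and max-norm at most $\sqrt K$. Call the iterates $H_t$. Choose $r_t$ to be the observed user or context by a fair coin, and use the direction $2\{Y_t-(H_t)_{r_tJ_t}\}e_{r_t}e_{J_t}^\top$. Given the past, its inner product with $H^0-H_t$ has mean at least $\|H-H_t\|^2-\|H-H^0\|^2$. By Lemma 1 with the optimal step, the average iterate $\widehat H$ satisfies

$$
E\|\widehat H-H\|^2\le\beta+8\sqrt{Kn/N_1}\le2\beta,\qquad\text{provided }N_1\ge64Kn/\beta^2 .
$$

*Step 3: the margins determine the buckets.* Draw $M=\lceil K/\beta\rceil$ independent uniform items as centers. Assign each item $j$ to a nearest center $c(j)$ in the distance $d_{\widehat H}$, and use these clusters as the buckets for every query.

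The type of $J$ contains no center with probability at most $K/M\le\beta$. Otherwise, its first center is uniform in that type. By (15) and Step 2,

$$
E\,d_{\widehat H}\{J,c(J)\}\le2\beta+2\sqrt{2\beta}.
$$

If $J''$ is uniform in the bucket of $J$, the triangle inequality gives $E\,d_H(J,J'')\le4\beta+6\sqrt{2\beta}\le13\sqrt\beta$. By Lemma 5,

$$
E\Delta_1\le E\,d_F(J,J'')\le15\beta^{1/4}.
$$

Apply Lemma 4 to the remaining $N_2$ ratings, conditionally on the buckets, and average the comparators. The expected regret is at most

$$
15\beta^{1/4}+4h+\frac{n\Gamma^2M}{4N_2h}.
$$

Take $h=\varepsilon/12$ and $1/\tau=\lceil(C_1/\varepsilon)^5\rceil$, with $C_1$ so large that $15\beta^{1/4}\le\varepsilon/3$. Since $\beta\ge\tau$, the stated sample size allows both $N_1\ge64Kn/\beta^2$ and a last term of at most $\varepsilon/3$. ∎

### A.4. Proofs of Proposition 1 and Theorem 4(iii)

Both proofs use one construction, valid for $m\ge2$. Give index $i$ of query mode $s$ a label $z_{s,i}\in\mathbb F_3$. Let $\chi(z)=\cos(2\pi z/3)$, which is $1$ at zero and $-1/2$ elsewhere. Define

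$$
g(x)=\prod_{s=1}^m\chi(z_{s,i_s})-\frac12,\qquad
u(x)=\sum_{s=1}^m\Big\{I(z_{s,i_s}=0)-1+\frac1{2m}\Big\}.
$$

If all labels of $x$ vanish, then $g=u=1/2$. Otherwise $-1\le g\le-1/4$ and $u\le-1/2$. Let $b_j=1$ for half of the items and $b_j=-1$ for the rest. The score $\theta(x,j)=b_ju(x)$ has rank one, with factor entries in $[-1,1]$.

Fix $0<\nu\le1/10$. We have

$$
\sigma(\gamma+u)-\sigma(\gamma-u)=\frac{\sinh u}{\cosh\gamma+\cosh u}.
$$

As $|\gamma|$ increases, the absolute value of this expression decreases from at least $\tanh(1/4)>1/5$ to zero. Hence there is $\gamma^0(x)>0$ at which it equals $2\nu g(x)$. This value depends only on the number of vanishing labels, so it is bounded in terms of $m$ and $\nu$.

For arbitrary signs $s_x$, let $F(x,j)=\sigma\{b_ju(x)+s_x\gamma^0(x)\}$. For either sign, the two classes of items differ in mean by $2\nu g(x)$. Let $\bar S$ be the average of $S_{jj'}$ over $b_j=1$ and $b_{j'}=-1$. Then (2) gives

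$$
\operatorname{Reg}\{F(x,\cdot),S\}=\frac\nu4\{|g(x)|-g(x)\bar S\}. \tag{16}
$$

Also, since $\sigma(-t)=1-\sigma(t)$, the average of $F(x,j)$ over the two values of $s_x$ is

$$
\tfrac12+\nu b_jg(x). \tag{17}
$$

*Proof of Proposition 1.* Take $m=2$ and $\nu=1/10$. Divide the users evenly among the six combinations of a label and a sign, and do the same for the contexts. Let $s_x$ be the product of the two signs. By (17), both the user-item and the item-context margins of $F$ equal $1/2-\nu b_j/2=\sigma(-cb_j)$ for some $c>0$.

The expected log-likelihood is strictly concave in the tensor of logits. On the linear space of tensors $A_{ij}+B_{kj}$, its gradient vanishes when both margins are matched. Its unique maximizer there is therefore $-cb_j$. This tensor has the form (1) with rank one, so it is the maximizer for every fitted rank, with or without a cutoff. It gives $\bar S=-1$, which is wrong exactly when both labels vanish. By (16), its regret is $\nu/36=1/360$. ∎

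*Proof of Theorem 4(iii).* Put $\nu=\varrho/10$ and $\varepsilon_0=3^{-m}\nu/32$. We may assume $\delta<1/2$. Suppose a polynomial-time method has worst-case expected regret at most $\varepsilon_0$ from $N\le d^{m/2-\delta}$ ratings, for infinitely many even $d$.

Take $(md)^{m/2-\delta/2}$ samples as in Assumption 3, with $p=md$. Divide the coordinates into $m$ blocks of size $d$, and keep the samples whose support meets every block. Each is kept with probability at least $m!/m^m$, so at least $N+d$ remain with probability $1-o(1)$.

The support of a retained sample is a uniform query $x$, and the secret $z$ supplies the labels. The nonzero coordinates of $\omega$ are independent uniform signs. In the planted case, therefore,

$$
E\{\chi(y)\mid x,z\}=\varrho\prod_s\chi(z_{s,i_s}).
$$

Thus $V=\chi(y)/\varrho-1/2$ has conditional mean $g(x)$ in the planted case. In the uniform case it has conditional mean $-1/2$.

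For each of the first $N$ retained samples, draw a uniform item $J$ and a Bernoulli rating with mean $1/2+\nu b_JV\in[0,1]$. Train the method on these ratings. In the planted case, given $z$, they are independent with means (17). Ratings from the logistic model with independent uniform signs $s_x$ have the same law unless a query repeats, which has probability at most $N^2/d^m=o(1)$. The regret (16) does not depend on the signs. The trained rule therefore has expected regret at most $\varepsilon_0+o(1)$. By Markov's inequality, its regret is at most $4\varepsilon_0$ with probability at least $3/4-o(1)$.

Let $T$ be the average of $\bar S(x)V$ over the next $d$ retained samples, using fresh randomness for each ranking. Given the secret and the trained rule, $T$ is an average of bounded independent variables, so it is within $o_P(1)$ of its conditional mean. In the uniform case, this mean is at most $1/2$. In the planted case, the law of large numbers for the labels gives

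$$
E_x|g|=-E_xg+2E_xg_+=\tfrac12+3^{-m}+o_P(1).
$$

By (16), when the regret is at most $4\varepsilon_0$, the conditional mean of $T$ is at least $1/2+3^{-m}/2-o_P(1)$. The test $T>1/2+3^{-m}/4$ thus has advantage at least $3/4-o(1)$. This contradicts Assumption 3. ∎

### A.5. Proofs of Theorem 4(i) and (ii)

*Part (i).* Round all factor entries to a grid in $[-1,1]$ of mesh at most $\varepsilon/(8mR)$. Scores change by at most $\varepsilon/4$, so sorting the rounded true scores has regret at most $\varepsilon/2$. The grid gives $e^{O(d)}$ ranking rules. By (2), the regret of a rule is a constant minus $E\{Y\rho_J(x)\}/2$. By Hoeffding's inequality and a union bound, maximizing the empirical mean of $Y\rho_J(x)$ has expected regret at most $\varepsilon/2+O(\sqrt{d/N})$.

If all scales equal $\sigma$, stack the $m$ interaction matrices into $W^*$, which has max-norm at most $R$. Run (9) with the direction defined by

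$$
\langle G_t,W\rangle=[Y_t-\sigma\{\theta_t(J_t)\}]\,\theta^W(x_t,J_t),
$$

where $\theta^W$ is the score given by $W$. Since $\{\sigma(a)-\sigma(b)\}(a-b)\ge4\{\sigma(a)-\sigma(b)\}^2$, Lemma 1 shows that a random iterate estimates the mean ratings with mean squared error $O(\sqrt{d/N})$. Sorting an estimate $\widehat F$ has regret at most $\|F-\widehat F\|_1$. ∎

*Part (ii).* For even $m$, merge the query modes into two groups of $m/2$. Assumption 1 holds with $\Lambda=mR$, and Corollary 1 applies with $n\le3d^{m/2}$.

For odd $m$, write $x=(i,k,l)$. Here $i$ and $k$ each merge $(m-1)/2$ modes and take $P=d^{(m-1)/2}$ values, while $l$ takes $d$ values. We compress the last mode by weak regularity [13]. Fix small $h,\tau>0$. Below, "bounded" means bounded in terms of $m,R,h,\tau$. Split the $N=Cd^{m/2}$ ratings into three equal parts.

*Step 1: buckets.* On the first part, run the method of Section 3.2 with all $m$ interaction matrices stacked, so that $|G_t|_1\le2m$. Inequality (13) holds with $\zeta=0$. By Lemma 1 with the optimal step, its right side is $h^2/4+O(\sqrt{d/N})\le h^2$. Freeze $W_t$ at a uniformly random round. This gives a bounded number $M$ of buckets per query, with $E\Delta_1\le h$.

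Now fix a pair $j<j'$, and let $D(x)$ be the difference of its mean ratings. Under the frozen buckets, $\xi=\widetilde Y(j)-\widetilde Y(j')$ is bounded. Let $\mu(i,k,l)$ be its mean given the query. By (10), $E|\mu-D|\le4h$ on average over pairs.

*Step 2: a Gram matrix.* Define the $d\times d$ matrix

$$
Q=d^{-2}E_{i,k}\{\mu(i,k,\cdot)\mu(i,k,\cdot)^\top\},
$$

and write $\|A\|_\square=\max_{y,y'\in[-1,1]^d}y^\top Ay'$.

From the second part, use a Poisson number of ratings with mean $N/6$. This exceeds the available number with probability $o(1)$. The data at different pairs $(i,k)$ are then independent. Each pair has at least two ratings with the same probability $p_2$, and $p_2P^2\ge c\min(P^2,C^2d)$ for an absolute constant $c>0$.

For each $(i,k)$ with at least two ratings, form $\xi\xi'e_le_{l'}^\top$ from the first two. Let $\widehat Q$ be the sum of these matrices divided by $p_2P^2$. It is unbiased for $Q$. For fixed sign vectors $y,y'$, Bernstein's inequality gives

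$$
\Pr\{|y^\top(\widehat Q-Q)y'|>\tau\}\le2\exp(-c'p_2P^2),
$$

where $c'>0$ depends only on $m,R,h,\tau$. For large $C$ and $d$, a union bound over the $4^d$ choices gives $\|\widehat Q-Q\|_\square\le\tau$ with probability $1-o(1)$.

*Step 3: compression.* Start with the trivial partition of the last mode, and let $A$ denote averaging within its classes. The algorithm of Alon and Naor [3] finds, in polynomial time, sign vectors attaining an absolute positive fraction of the norm $\|\cdot\|_\square$ of a given matrix. Apply it to $(I-A)\widehat Q(I-A)$. If the value found exceeds $8\tau$, refine the partition by both sign vectors and repeat.

Work on the event of Step 2. The entries of $(I-A)y$ and $(I-A)y'$ lie in $[-2,2]$, so every refinement has $y^\top(I-A)Q(I-A)y'>4\tau$. If $A'$ is the new averaging matrix, this value is at most $d\|A'QA'-AQA\|_F$. By orthogonality, the bounded quantity $d^2\|AQA\|_F^2$ increases by at least $16\tau^2$. The procedure therefore stops after a bounded number of steps, with a bounded number of classes and

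$$
\|(I-A)Q(I-A)\|_\square\le C_2\tau, \tag{18}
$$

where $C_2$ is absolute. We impose the same limit on the number of steps outside this event.

*Step 4: comparators.* The score difference of the pair has the form $u_i+v_k+t_l$. Put

$$
Z^0(i,k,l)=\operatorname{sign}\big(\lfloor u_i/h\rfloor+\lfloor v_k/h\rfloor+\lfloor t_l/h\rfloor\big).
$$

This has the correct sign whenever the score difference is at least $3h$ in absolute value. Hence $|D|-DZ^0\le6h$. View $Z^0$ as a matrix with rows $(i,l)$ and columns $k$. By Lemma 2, its max-norm is at most a bounded $\Gamma$.

Let $Z_*$ be obtained by applying $A$ to $Z^0$ in the index $l$. Averaging rows preserves the bounds on the entries and on the max-norm. The rows of $Z_*$ are indexed by $i$ and the class of $l$, so $Z_*$ has $O(P)$ rows and columns.

The integer $\lfloor t_l/h\rfloor$ takes at most $K=K(m,R,h)$ values. Thus $Z^0=\sum_{r\le K}Z_r(i,k)y_r(l)$, where $|Z_r|\le1$ and each $y_r$ is an indicator vector. By Cauchy–Schwarz and (18),

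$$
\big|E_x\{\mu\,(Z^0-Z_*)\}\big|\le\sum_{r\le K}\big\{y_r^\top(I-A)Q(I-A)y_r\big\}^{1/2}\le K\sqrt{C_2\tau}.
$$

Replacing $\mu$ by $D$ costs at most $8h$ on average over pairs. Consequently,

$$
E\Delta_2\le14h+K\sqrt{C_2\tau}+o(1).
$$

Apply Lemma 4 to the third part, conditionally on the first two, with the compressed rows chosen separately for each pair of items. Its last term is $O(P/N)=o(1)$. The averaged comparators have expected regret at most $8h+K\sqrt{C_2\tau}/4+o(1)$. Choosing first $h$, then $\tau$, and then $C$ completes the proof. ∎
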